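# Optimal Noise Sensitivity of Least-Core Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-core attribution requires a selector, and the selector receives coalition values that are only estimates. We determine how far the payoffs must move when those values are perturbed. Every exact selector is exponentially sensitive in the number of players $n$, and so is the entropic least core at low temperature. A small slack $\varepsilon$ in the maximum excess removes this instability. Under noise of size $\delta$, the best possible error in a player's payoff is $\Theta(\delta/\varepsilon)$, independently of $n$. We attain it with a rule that is efficient, anonymous and covariant, pays dummy players exactly, and ranks comparable players strictly. For the total error over all players and fixed small $\varepsilon$, the optimum is
$$\Theta\Big(\min\big\{1,\sqrt{\delta\log(1+n\delta)}\big\}\Big).$$
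An approximate least-core explanation can therefore withstand noise of order $1/\log n$, whereas noise of order $\sqrt{\log n/n}$ can redistribute a constant amount of Shapley credit. We also give a coalition-sampling method with a guarantee on the payoff vector, using a number of samples polylogarithmic in $n$.

## 1 Introduction

Coalitional games turn model explanation into a problem of dividing credit among features or training examples. The Shapley value averages over contexts. The least core controls the most underpaid coalition, which lets it expose *contextual distractors*: players that help in ordinary contexts but cause harm in important ones (Nagarajan et al., 2026).

The least core is a polytope, so an explanation also needs a *selector*. Kera et al. (2026) showed that this choice affects which distractors are found and how they are ranked. They proposed the entropic least core (ELC), a smooth approximation of the nucleolus. They also observed that existing approximation guarantees concern the optimal value rather than the payoffs, and asked for approximation methods with guarantees that preserve the explanation.

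Any such method faces a basic obstacle. Coalition values come from finite test sets, randomized training, or surrogate models. If nearly identical games receive very different payoffs, a more accurate solver cannot make the explanation reliable.

In this study, we ask how insensitive a selector can be, over all rules that stay near the least core and with no structural assumption on the game. Our contributions are as follows.

- We determine the optimal sensitivity for individual payoffs and for the whole payoff vector (Theorem 4.1). For fixed slack, the bounds match up to constants in both the number of players and the noise level.
- We introduce the *perturbed least core*, whose sensitivity per player is optimal and independent of $n$. It keeps the properties needed to identify and rank distractors (Theorem 5.2).
- We introduce the *anchored least core*, which attains the optimal total error (Theorem 6.2). No covariant rule that can be estimated with polynomially many queries does so (Proposition 6.3).
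- We give a payoff guarantee for coalition sampling that allows negative credit (Proposition 7.1).

## 2 Related work

Yan and Procaccia (2021) and Gemp et al. (2024) approximate the least core by sampling coalitions, with guarantees on constraint violations. Harris et al. (2026) show that a least-core payoff of a game estimated within $\delta$ has maximum excess within $2\delta$ of optimal. These results do not bound distances between payoffs. Wang and Jia (2023) study robustness to noisy coalition values among semivalues.

The closest work is by Kumabe and Yoshida (2024). They construct constant-factor approximate core allocations for matching and spanning-tree games that are Lipschitz in the edge weights. They also give an $\Omega(n)$ lower bound for exact core selection. Ebert and Ellerbrock (2026) show that the nucleolus can be exponentially sensitive. We treat arbitrary games, arbitrarily small slack, and all selectors.

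Several of our tools come from other areas. Averaging randomly perturbed optimizers is a standard smoothing device (Abernethy et al., 2014; Berthet et al., 2020), as is obtaining stability from regularization (Bousquet and Elisseeff, 2002). Epasto et al. (2020) study the analogous accuracy–smoothness trade-off for soft-max functions. Our total-error lower bound adapts the fingerprinting argument for private top-$k$ selection (Steinke and Ullman, 2017). It also uses a distance-based construction resembling reductions from robustness to privacy (Hopkins et al., 2023). Iverson et al. (2026) prove related sensitivity bounds for statistical estimators.

## 3 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$ and identify a vector with its additive game. A payoff $x$ is *efficient* if $x(N)=v(N)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

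### 3.1 Shapley value and least core

Let $\mathrm{Sh}(v)$ be the Shapley value, and let $\mathcal S=2^N\setminus\{\emptyset,N\}$. Define
$$e_S(x)=v(S)-x(S),\qquad \hat\varepsilon(x)=\max_{S\in\mathcal S}e_S(x),\qquad \varepsilon^*=\min_{x\text{ efficient}}\hat\varepsilon(x).$$
The *gap* of an efficient payoff is $\hat\varepsilon(x)-\varepsilon^*$. The least core consists of the payoffs with gap zero. The ELC at temperature $\eta$ is the efficient minimizer of $\sum_{S\in\mathcal S}\exp(e_S(x)/\eta)$.

A rule $\varphi$ is *anonymous* if it commutes with relabeling the players. It is *covariant* if $\varphi(tv+a)=t\varphi(v)+a$ for all $t>0$ and $a\in\mathbb R^n$.

### 3.2 Selectors and sensitivity

Let $\mathcal G_n$ be the set of games with $\|v\|_\infty\le1$.

**Definition 3.1 (Sensitivity).** An *$\varepsilon$-selector* assigns to each game in $\mathcal G_n$ an efficient payoff with gap at most $\varepsilon$. The sensitivity of a rule $\varphi$ is
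$$\omega_p(\varphi,\delta)=\sup\big\{\|\varphi(v)-\varphi(v')\|_p:\ v,v'\in\mathcal G_n,\ \|v-v'\|_\infty\le\delta\big\}.$$
Let $\omega_p^*(n,\varepsilon,\delta)$ be its infimum over all $\varepsilon$-selectors.

Thus $p=\infty$ measures the error in one player's credit, and $p=1$ measures the total credit that moves.

## 4 Optimal sensitivity

**Theorem 4.1 (Main theorem).** Let $0<\delta\le\varepsilon\le2^{-9}$ and $n\ge6\log_2(1/\varepsilon)$. Put $\tau=\delta/\varepsilon$ and $n'=n/\log_2(1/\varepsilon)$.

1. For every $2\le p\le\infty$,
$$c\tau\le\omega_p^*(n,\varepsilon,\delta)\le C\tau.$$
2. For $p=1$,
$$c\min\big\{1,\sqrt{\tau\log(1+n'\tau)}\big\}\le\omega_1^*(n,\varepsilon,\delta)\le C\min\big\{1,\sqrt{\tau\log(1+n\tau)}\big\}.$$

The upper bounds come from the selectors in Sections 5 and 6. The proof is completed in Appendix C.

The two sides of statement 2 have the same order for fixed $\varepsilon$. They also match uniformly in $\varepsilon$ whenever $n\tau\ge\log_2^2(1/\varepsilon)$. For fixed $\varepsilon$, the total error grows as $\sqrt n\,\tau$ until $\tau\approx1/n$. It then grows roughly as a square root, and becomes constant at $\tau\approx1/\log n$.

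Existing selectors are exponentially far from these bounds.

**Proposition 4.2 (Existing selectors).** Let $n=6L+2$ with $L\ge2$. There are two games in $\mathcal G_n$ at distance $2^{-L-2}$ on which one player's payoff differs by at least $5/32$ under every exact least-core selector. The same holds for ELC at every temperature $\eta\le1/(4n)$.

The proof is also in Appendix C. The proposition covers the nucleolus and the minimum-norm selector. Temperatures of order $1/n$ are the relevant ones for ELC, since its gap guarantee is $\eta\log(2^n-2)$.

## 5 Perturbed least core

### 5.1 Definition and properties

We average solutions of randomly perturbed linear programs. Imposing efficiency inside those programs could force credit onto a dummy player, so we penalize inefficiency and repair it after averaging.

For $d\in\mathbb R^n$ with $d(N)\ge0$, let $\Pi(d)_i=\min\{d_i,\theta\}$, where $\theta\ge0$ makes the coordinates sum to zero. For $d(N)<0$, let $\Pi(d)=-\Pi(-d)$. A *noise vector* has independent coordinates with density $2\sin^2(\pi t)$ on $(0,1)$.

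**Definition 5.1 (Perturbed least core, PLC).** Fix $\varepsilon\in(0,1]$, $\sigma=\varepsilon/16$ and $\lambda=\varepsilon/(6n)$.

1. Let $\rho=\max\{0,-\varepsilon^*\}$. Obtain $\tilde v$ by adding $\rho$ to $v(S)$ for each $S\in\mathcal S$. Put
$$F(x)=\max_{S\subseteq N}\big(\tilde v(S)-x(S)\big),\qquad \mu(x)=x(N)-v(N).$$
2. Draw a noise vector $(\xi_0,\dots,\xi_n)$ and set $z_i=(\xi_0+\xi_i)/2$. Let $x(z)$ minimize
$$J(x,z)=F(x)+(1-\sigma)\mu(x)_++\sigma\langle z,x\rangle$$
over $\mathbb R^n$, and let $\bar x=\mathbb E\,x(z)$.
3. Return $\Phi(v)=\mathrm{Sh}(v)+(1-\lambda)\,\Pi\big(\bar x-\mathrm{Sh}(v)\big)$.

**Theorem 5.2 (PLC properties).** The rule $\Phi$ is well defined on all games, and the following hold.

1. It is anonymous, covariant and efficient, with gap at most $\varepsilon\|v\|_\infty$.
2. $\|\Phi(v)-\Phi(v')\|_2\le(C/\varepsilon)\|v-v'\|_\infty$.
3. $\Phi_i(v)$ lies between the smallest and largest marginal contributions of player $i$.
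4. If $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$, then $\Phi_i(v)\ge\Phi_j(v)$. The conclusion is strict if any of these inequalities is strict.

The proof is in Appendix A.

**Distractor view.** By statement 3, negative credit certifies that a player is harmful in some context. By statement 4, PLC has order accuracy one, for both useful players and distractors, in the full-coalition games tested in Section 6 of Kera et al. (2026).

PLC also detects the distractors in their motivating game. There $N=U\cup D$, each distractor has additive contribution $a$, and the coalition $U$ alone earns a bonus $b$. After removing the additive part, the game has norm $b$ and least-core value $b/2$. Statement 1 and the constraint for $U$ give
$$\Phi_j\le a-(1/2-\varepsilon)\,b/|D|\qquad(j\in D).$$
In their six-player example this is $-10+30\varepsilon$, compared with $-10$ for the nucleolus and $+3$ for the Shapley value.

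### 5.2 Computation

Each $x(z)$ solves a linear program with the same separation problem as the least core. Appendix A shows that every $x(z)$ is within $\ell_1$ distance $16\|v\|_\infty$ of a fixed least-core payoff. On $\mathcal G_n$, averaging $O(\alpha^{-2})$ solutions therefore estimates $\bar x$ and $\bar x(N)$ with root-mean-square error $\alpha$. The Shapley value needs $O(n\alpha^{-2})$ random permutations. By Lemma A.2, these estimates give $\Phi(v)$ with root-mean-square Euclidean error $O(\alpha)$.

## 6 Anchored least core

PLC gives total error $O(\sqrt n\,\tau)$. To improve this, we regularize toward equal division and add noise at geometrically decreasing scales.

Fix $0<\delta\le\varepsilon\le1$, and put $\tau=\delta/\varepsilon$, $\kappa=\varepsilon/16$ and $\Lambda=16+\log(1+n\tau)$. Let $\psi$ be the even function with $\psi(0)=0$ and
$$\psi'(t)=1-(1+nt)^{-1/\Lambda}\qquad(t\ge0).$$
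Define
$$\Psi(y)=\sum_i\psi(y_i),\qquad \mathcal K=\{y:y(N)=0,\ \|y\|_1\le8\},\qquad f_v(y)=\hat\varepsilon\Big(\tfrac{v(N)}n\mathbf 1+y\Big).$$

**Definition 6.1 (Anchored least core, ALC).** For $g\in[0,1]^n$, let
$$y(v,g)=\arg\min_{y\in\mathcal K}\ f_v(y)+\kappa\Psi(y)+\kappa\langle g,y\rangle.$$
Draw independent noise vectors $\xi^1,\xi^2,\dots$, set $g=\sum_{r\ge1}2^{-r}\xi^r$, and return
$$\Phi^{\rm a}(v)=\tfrac{v(N)}n\mathbf 1+\mathbb E\,y(v,g).$$

**Theorem 6.2 (ALC properties).** The rule $\Phi^{\rm a}$ is an anonymous $\varepsilon$-selector. It is $(C/\varepsilon)$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_2$, and
$$\omega_1(\Phi^{\rm a},\delta)\le C\min\big\{1,\sqrt{\tau\log(1+n\tau)}\big\}.$$

The proof is in Appendix B.

**Why give up covariance?** A *value query* returns $v(S)$. A *maximum-excess query* at $x$ returns the first maximizer of $e_S(x)$ in a fixed ordering of $\mathcal S$, together with its value. The latter evaluates $f_v$ and a subgradient, so cutting-plane methods estimate ALC with polynomially many queries. No covariant rule with this property is as robust.

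**Proposition 6.3 (Cost of covariance).** Let $n$ be even, $Q\ge1$, and $\delta=\sqrt{\log(20Q)/n}\le1/2$. Let $\varphi$ be covariant. Suppose that, on every $v\in\mathcal G_n$, an algorithm making at most $Q$ queries of either kind returns $\varphi(v)$ within $\ell_1$ error $1/10$ with probability at least $2/3$. Then $\omega_1(\varphi,\delta)\ge3/5$.

The proof is in Appendix D. The proposition applies with polynomial $Q$ to the Shapley value, the Banzhaf value and all other semivalues. Noise of order $\sqrt{\log n/n}$ thus moves a constant amount of their credit. At that noise level and fixed $\varepsilon$, the total error of ALC tends to zero.

## 7 Application to coalition sampling

The same regularizer gives a payoff guarantee when only sampled coalitions are available. Let $\mathcal D$ be a distribution on $\mathcal S$, and let $q\in(0,1)$ be the probability mass of contexts that may be ignored. Use $\Psi$ with $\tau=1$, and put $k=\lceil q^{-1}\log(20/\varepsilon)\rceil$.

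Let $f^\circ(y)$ be the expected largest excess of $\frac{v(N)}n\mathbf 1+y$ in a batch of $k$ independent coalitions from $\mathcal D$. Define
$$x^\circ=\tfrac{v(N)}n\mathbf 1+\arg\min_{y\in\mathcal K}\big(f^\circ(y)+\kappa\Psi(y)\big).$$
The estimator $\hat x$ replaces $f^\circ$ by its average over $K$ independent batches.

**Proposition 7.1 (Sampled payoffs).** For every $v\in\mathcal G_n$ and $\beta\in(0,1)$, the following hold.

1. $\Pr_{S\sim\mathcal D}[e_S(x^\circ)>\varepsilon^*+\varepsilon]\le q$.
2. With probability at least $1-\beta$,
$$\|\hat x-x^\circ\|_1\le\frac{C\log n}{\varepsilon}\sqrt{\frac{\log(2n/\beta)}K}.$$

The proof is in Appendix D. Statement 1 is the probably approximate least-core guarantee of Yan and Procaccia (2021). By statement 2, the whole vector $x^\circ$ is recovered to total error $\alpha$ from $1/(q\varepsilon^2\alpha^2)$ coalitions, up to logarithmic factors. Every sign and pairwise ranking in $x^\circ$ with margin greater than $\alpha$ then survives sampling.

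## 8 Conclusion

Exact least-core selection is exponentially sensitive to coalition values. With slack $\varepsilon$, the optimal sensitivity of individual payoffs is $\Theta(1/\varepsilon)$, and it is compatible with the usual fairness and ranking properties. For total error, we determined the optimal dependence on the noise level and the number of players. It gives approximate least-core attribution a worst-case robustness advantage over every semivalue.

**Limitations and future work.** The total-error bounds differ by the replacement of $n$ with $n/\log_2(1/\varepsilon)$, which matters only when $\varepsilon$ tends to zero. The constants are not optimized, and the one in the total-error lower bound is very small. ALC is tuned to the noise level. Both full selectors still require a search for the most underpaid coalition. The sampling method avoids that search, but it may miss contexts rarer than $q$. We have not evaluated the selectors experimentally.

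## References

- Abernethy, Lee, Sinha and Tewari (2014). Online linear optimization via smoothing. COLT.
- Berthet, Blondel, Teboul, Cuturi, Vert and Bach (2020). Learning with differentiable perturbed optimizers. NeurIPS.
- Bousquet and Elisseeff (2002). Stability and generalization. JMLR.
- Ebert and Ellerbrock (2026). Nucleolus computation by non-zero-constrained optimization. Preprint, cited from memory.
- Epasto, Mahdian, Mirrokni and Zampetakis (2020). Optimal approximation–smoothness tradeoffs for soft-max functions. NeurIPS.
- Gemp et al. (2024). Approximating the core via iterative coalition sampling. AAMAS.
- Harris, Prasad and Trockman (2026). In-context credit assignment via the core. arXiv:2605.06920.
- Hopkins, Kamath, Majid and Narayanan (2023). Robustness implies privacy in statistical estimation. STOC.
- Iverson, Kamath, Mouzakis and Smith (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.
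- Kera, Yamauchi and Nagarajan (2026). Rethinking least-core computation in contextual-distractor games. arXiv:2610.06087.
- Kumabe and Yoshida (2024). Lipschitz continuous allocations for optimization games. arXiv:2405.11889.
- Nagarajan, Yamauchi and Kera (2026). Seeing through distractions: Context-stable attribution via the least core. arXiv:2610.35827.
- Owen (1972). Multilinear extensions of games. Management Science.
- Steinke and Ullman (2017). Tight lower bounds for differentially private selection. FOCS.
- Wang and Jia (2023). Data Banzhaf: A robust data valuation framework for machine learning. AISTATS.
- Yan and Procaccia (2021). If you like Shapley then you'll love the core. AAAI.

## A Properties of the perturbed least core

We use two elementary facts throughout the appendices. For $v\in\mathcal G_n$ and efficient $x$,
$$e_S(x)+e_{N\setminus S}(x)\ge-3,\qquad -3/2\le\varepsilon^*\le2, \tag{1}$$
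where the last bound comes from equal division. For any two games,
$$|f_v(y)-f_{v'}(y)|\le2\|v-v'\|_\infty. \tag{2}$$
Hence their least-core values also differ by at most $2\|v-v'\|_\infty$.

### A.1 Smoothing and clipping

**Lemma A.1 (Smoothing).** Let $\xi$ be a noise vector, let $W$ be Lipschitz on the unit cube, and put $s(t)=-2\pi\cot(\pi t)$. Then
$$\mathbb E\,\partial_iW(\xi)=\mathbb E[W(\xi)s(\xi_i)],\qquad \|\mathbb E\nabla W(\xi)\|_2\le2\pi\sup|W|.$$

*Proof.* The identity is integration by parts, since the density vanishes at both endpoints. The variables $s(\xi_i)/(2\pi)$ are orthonormal, so the bound is Bessel's inequality. ∎

**Lemma A.2 (Clipping).** $\|\Pi(d)-\Pi(d')\|_2\le\|d-d'\|_2+|d(N)-d'(N)|$.

*Proof.* Let $P_t$ be Euclidean projection onto $\{p\ge0:p(N)=t\}$. If $d(N)=t\ge0$, then $d-\Pi(d)=(d-\theta\mathbf 1)_+=P_t(d)$. The map $I-P_t$ is nonexpansive. Also, $P_t(d)$ is coordinatewise nondecreasing in $t$, so $\|P_t(d)-P_{t'}(d)\|_1=|t-t'|$. This proves the claim when both sums are nonnegative. The nonpositive case is symmetric. For opposite signs, split the segment from $d$ to $d'$ at its zero-sum point. ∎

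### A.2 Proof of Theorem 5.2

**Existence and gap (statement 1).** Every step commutes with relabeling, positive scaling and adding an additive game. This gives anonymity and covariance once existence is established, and lets us assume $\|v\|_\infty\le1$.

Fix a least-core payoff $x^*$. By (1), the game $\tilde v-x^*$ has minimum at least $-5$ and maximum $\varepsilon^*+\rho\le2$. Write $x=x^*+y$, and let $y_-$ be the negative part of $y$. The coalition $\{i:y_i<0\}$ shows that $F(x)\ge\|y_-\|_1-5$. If $J(x,z)\le J(x^*,z)$, then
$$F(x)+\mu(x)_+\le\varepsilon^*+\rho+\sigma\big(\mu(x)_++\|y_-\|_1\big).$$
Together these give $\mu(x)_++\|y_-\|_1\le7/(1-\sigma)\le8$. Since $y(N)=\mu(x)$, we obtain $\|y\|_1\le16$, and
$$F(x)+\mu(x)_+\le\varepsilon^*+\rho+\varepsilon/2. \tag{3}$$

Thus $V(z)=\min_xJ(x,z)$ is attained, concave and Lipschitz. Each minimizer $x$ gives a supergradient $\sigma x$. The minimizer is therefore unique almost surely, with $\nabla V(z)=\sigma x(z)$.

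By convexity, (3) holds for $\bar x$. Put $x^0=\mathrm{Sh}+\Pi(\bar x-\mathrm{Sh})$, which is efficient. It is obtained from $\bar x$ either by raising coordinates or by lowering them by a total of $\mu(\bar x)$. Hence
$$\hat\varepsilon(x^0)+\rho\le F(x^0)\le F(\bar x)+\mu(\bar x)_+,$$
and $x^0$ has gap at most $\varepsilon/2$. Since $|\mathrm{Sh}_i|\le2$, the Shapley value has gap at most $3n$. The payoff $\Phi=(1-\lambda)x^0+\lambda\,\mathrm{Sh}$ has gap at most $\varepsilon$.

**Sensitivity (statement 2).** Let $\delta=\|v-v'\|_\infty$. The shifted games differ by at most $3\delta$, so $|V-V'|\le4\delta$. As a function of $(\xi_0,\dots,\xi_n)$, the gradient of $V$ is $\frac\sigma2(x(N),x_1,\dots,x_n)$, where $x=x(z)$. Lemma A.1 applied to $V-V'$ gives
$$\max\big\{\|\bar x-\bar x'\|_2,\ |\bar x(N)-\bar x'(N)|\big\}\le16\pi\delta/\sigma.$$

Let $S_p$ contain each player independently with probability $p$. Owen's (1972) formula reads
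$$\mathrm{Sh}(v)=\int_0^1\frac{\mathbb E[v(S_p)(\mathbf 1_{S_p}-p\mathbf 1)]}{p(1-p)}\,dp.$$
By Bessel's inequality, the integrand has norm at most $\|v\|_\infty/\sqrt{p(1-p)}$. So $\|\mathrm{Sh}(v)-\mathrm{Sh}(v')\|_2\le\pi\delta$, and the two Shapley totals differ by at most $\delta$. Lemma A.2 now gives the claim.

**Marginal bounds (statement 3).** First, each marginal contribution of $i$ in $\tilde v$ lies within its range in $v$. Only the contributions to $\emptyset$ and $N\setminus\{i\}$ change, and only if $\rho>0$. In that case,
$$v(\{i\})\le v(\{i\})+\rho\le x_i^*\le v(N)-v(N\setminus\{i\})-\rho\le v(N)-v(N\setminus\{i\}).$$

Suppose $x_i$ exceeds all marginal contributions of $i$ in $\tilde v$. Then no coalition attaining $F(x)$ contains $i$. Lowering $x_i$ slightly leaves $F$ unchanged and strictly lowers $J$.

Suppose instead that $x_i$ is below all of them. Then every coalition attaining $F(x)$ contains $i$. Raising $x_i$ changes $J$ at rate at most $-1+(1-\sigma)+\sigma z_i<0$.

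So $x(z)$ satisfies the bounds, and hence so does $\bar x$. The Shapley value satisfies them too, and $\Phi_i$ lies between $\mathrm{Sh}_i$ and $\bar x_i$.

**Ranking (statement 4).** The hypothesis also holds for $\tilde v$. Let a star on $z$ or on a minimizer denote the exchange of coordinates $i$ and $j$. Suppose $z_i\ge z_j$, and let $y$ minimize $J(\cdot,z)$.

If $y_i\ge y_j$, then $J(y,z^\star)\le J(y,z)$. If $y_i<y_j$, then $F(y^\star)\le F(y)$. Indeed, only coalitions containing $j$ but not $i$ lose credit, and their new excess is at most the old excess of the exchanged coalition. Hence $J(y^\star,z^\star)\le J(y,z)$. In both cases $V(z^\star)\le V(z)$.

Since $s$ is increasing, Lemma A.1 and symmetry give
$$\bar x_i-\bar x_j=\sigma^{-1}\,\mathbb E\big[(V(z)-V(z^\star))(s(\xi_i)-s(\xi_j))\big]\ge0.$$
The difference $\mathrm{Sh}_i-\mathrm{Sh}_j$ is a combination of all the differences $v(S\cup\{i\})-v(S\cup\{j\})$ with positive weights. Finally, $x^0$ equals $\min\{\bar x,\mathrm{Sh}+\theta\mathbf 1\}$ or $\max\{\bar x,\mathrm{Sh}-\theta\mathbf 1\}$ coordinatewise. So $x_i^0\ge x_j^0$, and $\Phi_i-\Phi_j\ge\lambda(\mathrm{Sh}_i-\mathrm{Sh}_j)$. ∎

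## B Total error of the anchored least core

We have $\psi''(t)=1/w(|t|)$ for the increasing function
$$w(t)=\Lambda\,(t+1/n)(1+nt)^{1/\Lambda}.$$
In particular, $\Psi$ is strictly convex, and
$$\Gamma(y,y'):=\langle\nabla\Psi(y)-\nabla\Psi(y'),y-y'\rangle\ge\sum_i\frac{(y_i-y_i')^2}{w(\max\{|y_i|,|y_i'|\})}. \tag{4}$$
Suppose $y,y'$ minimize $h+\kappa\Psi$ and $h'+\kappa\Psi$ on $\mathcal K$, where $h,h'$ are convex. Adding their first-order optimality conditions gives
$$\kappa\Gamma(y,y')\le(h-h')(y')-(h-h')(y). \tag{5}$$

*Proof of Theorem 6.2.*

**Gap and Euclidean sensitivity.** For zero-sum $y\ne0$, the coalition $\{i:y_i<0\}$ gives $f_v(y)\ge\|y\|_1/2-2$. Since $f_v(0)\le2$, we have $\min_{\mathcal K}f_v=\varepsilon^*$. On $\mathcal K$, $0\le\Psi\le8$ and $|\langle g,y\rangle|\le4$. Thus $f_v(y(v,g))\le\varepsilon^*+16\kappa$, and convexity gives the gap bound. Anonymity is immediate.

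Fix games $v,v'$ at distance at most $\delta$, and write $y=y(v,g)$ and $y'=y(v',g)$. As a function of $\xi^{r+1}$, the optimal value in Definition 6.1 has gradient $\kappa2^{-r-1}y$. Apply Lemma A.1 and (2) with the other noise vectors fixed, and then average over the later ones. This gives
$$\big\|\mathbb E[y-y'\mid\xi^1,\dots,\xi^r]\big\|_2\le C2^r\|v-v'\|_\infty/\varepsilon\le C2^r\tau. \tag{6}$$
The first inequality holds for any two games, and $r=0$ gives the Lipschitz claim.

The $\ell_1$ distance between the outputs is therefore at most $C\sqrt n\,\tau$, which suffices when $n\tau\le1$. It is also at most $\delta+16$. It remains to prove $\|\mathbb E(y-y')\|_1\le C\sqrt{\tau\Lambda}$ when $n\tau>1$.

**Large coordinates.** Let $g^r=\sum_{j\le r}2^{-j}\xi^j$, with $g^0=0$. Put $y^r=y(v,g^r)$, $y'^r=y(v',g^r)$ and $\theta_r=16^r\tau$.

Let $I_r$ consist of the players $i$ for which $r\ge0$ is the first index with $\max\{|y_i^r|,|y_i'^r|\}\ge\theta_r$. This set depends only on $\xi^1,\dots,\xi^r$ and has at most $16/\theta_r$ elements. Conditioning on those vectors and using (6),
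$$\sum_{r\ge0}\big\|\mathbb E[(y-y')\mathbf 1_{I_r}]\big\|_1\le\sum_{r\ge0}\sqrt{16/\theta_r}\;C2^r\tau\le C\sqrt\tau. \tag{7}$$

**Remaining coordinates.** Let $R=N\setminus\bigcup_rI_r$. We bound its contribution for each outcome of the noise. By (5), (2) and $g-g^r\in[0,2^{-r}]^n$,
$$\Gamma(y,y')\le64\tau,\qquad \Gamma(y,y^r)\le8\cdot2^{-r}. \tag{8}$$
The choice of $\Lambda$ gives
$$(1+nt)^{1/\Lambda}\le4\cdot16^{r/\Lambda}\qquad\text{for }0\le t\le2\theta_{r+1}. \tag{9}$$

We claim that $\sum_{i\in R}w(|y_i|)\le C\Lambda$. Let $r_0=\lceil\Lambda\rceil$. By (9), the coordinates with $|y_i|<2\theta_{r_0}$ contribute at most $64\Lambda(\|y\|_1+1)\le C\Lambda$.

For $r\ge r_0$, let $R_r=\{i\in R:2\theta_r\le|y_i|<2\theta_{r+1}\}$. On this set $|y_i^r|<\theta_r\le|y_i|/2$. Hence (4) and (8) give
$$\sum_{i\in R_r}\frac{y_i^2}{w(|y_i|)}\le32\cdot2^{-r}.$$
On the same set, $|y_i|\ge\tau>1/n$. Using (9) and $\Lambda\ge16$, we get $w(|y_i|)/|y_i|\le8\Lambda2^{r/4}$. Therefore
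$$\sum_{i\in R_r}w(|y_i|)\le(8\Lambda2^{r/4})^2\cdot32\cdot2^{-r}=2^{11}\Lambda^22^{-r/2}.$$
The sum over $r\ge\Lambda$ is bounded by an absolute constant, which proves the claim. The same argument applies to $y'$.

By Cauchy–Schwarz, (4) and (8),
$$\|(y-y')\mathbf 1_R\|_1^2\le\Gamma(y,y')\sum_{i\in R}\big(w(|y_i|)+w(|y_i'|)\big)\le C\tau\Lambda.$$
Combine this with (7). The equal-division terms differ by at most $\delta\le\sqrt\tau$ in $\ell_1$, and $\Lambda\le C\log(1+n\tau)$. ∎

## C Lower bounds

Since $\mathcal G_n$ is convex, subdividing a segment shows that every rule satisfies
$$\omega_p(\varphi,\delta)\ge\tfrac12\min\{1,\delta/\delta_0\}\,\omega_p(\varphi,\delta_0). \tag{10}$$
For $\varepsilon\le1$, (1) shows that any output $x$ of an $\varepsilon$-selector has $x(S)\ge-4$ for all $S$. Hence $\|x\|_1\le9$.

### C.1 Amplifying a game

A *base game* is a function $u:2^{[m]}\to[0,1]$ with $u(\emptyset)=0$ and $u([m])=1$. A *core point* of $u$ is a probability vector $y$ with $y(J)\ge u(J)$ for all $J$.

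Let $L\ge2$, $t=2^{-L-2}$ and $n\ge(3L+1)m$. Take disjoint copies of $[m]$ in $N$, called layers, and denote them by $A_0$ and $A_\ell,B_\ell,B_\ell'$ for $1\le\ell\le L$. Write $A_\ell(J)$ for the copy of $J$ in $A_\ell$, and similarly for the other layers.

Define $v^u\in\mathcal G_n$ by $v^u(N)=t$ and the following list, where $J\ne\emptyset$.

- The coalition $A_0(J)$ has value $t\,u(J)$. Its complement has value $t\,u([m]\setminus J)$.
- The *links* $A_{\ell-1}(J)\cup B_\ell(J)$, $\ A_{\ell-1}(J)\cup B'_\ell(J)$ and $B_\ell(J)\cup B'_\ell(J)\cup A_\ell(J)$ have value $0$. Their complements have value $t$.

All other coalitions in $\mathcal S$ have value $-1$. No coalition is listed twice, since the complements meet at least four layers and the other listed coalitions meet at most three. Also, $\|v^u-v^{u'}\|_\infty=t\|u-u'\|_\infty$.

**Lemma C.1 (Amplification).**

1. If $u$ has a core point, then $\varepsilon^*(v^u)=0$. Moreover, some least-core payoff gives every unlisted coalition in $\mathcal S$ excess at most $-1/2$.
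2. Suppose $x$ is efficient and every listed excess is at most $\zeta=2^{-L-7}$. Then $Y=4x|_{A_L}$ satisfies $Y(J)\ge u(J)-1/8$ for all $J$, and $Y([m])\le9/8$.

*Proof.* Given a core point $y$, pay $2^\ell ty$ on $A_\ell$, pay $-2^{\ell-1}ty$ on each of $B_\ell,B_\ell'$, and pay zero elsewhere. This payoff is efficient, and no listed excess is positive. Its negative coordinates sum to at least $-1/2$, which bounds the unlisted excesses. A link and its complement have opposite excesses under every efficient payoff, so $\varepsilon^*=0$.

For statement 2, every link has total payoff in $[-\zeta,\zeta]$. Subtracting the first two links from the third gives
$$|x(A_\ell(J))-2x(A_{\ell-1}(J))|\le3\zeta.$$
Hence $|x(A_L(J))-2^Lx(A_0(J))|\le3\cdot2^L\zeta$. Combine this with $x(A_0(J))\ge t\,u(J)-\zeta$ and $x(A_0)\le t+\zeta$. ∎

In particular, take $m=2$ and the two dictator games $u_i(J)=\mathbf 1[i\in J]$. Statement 2 gives $Y_1\ge7/8$ for $u_1$, and $Y_1\le9/8-7/8$ for $u_2$. So, for any payoffs satisfying its hypothesis in the two games,
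$$\text{one player's credit differs by at least }5/32. \tag{11}$$

*Proof of Proposition 4.2.* Use the amplified dictator games. For exact selectors, apply (11).

For ELC, the listed coalitions form complementary pairs with opposite excesses. A pair with excesses $\pm e$ contributes $2\cosh(e/\eta)\ge2+(e/\eta)^2$ to the objective. At the payoff in Lemma C.1(1), each pair contributes $2$, and the other coalitions contribute at most $2^n\exp(-1/(2\eta))$ in total. By optimality, every listed ELC excess has absolute value at most
$$\eta\,2^{n/2}\exp(-1/(4\eta))\le2^{n/2}\exp(-n)\le2^{-5L}\le\zeta.$$
So (11) applies again. ∎

From now on, let $\varphi$ be an $\varepsilon$-selector with $\varepsilon\le2^{-9}$, and take $L=\lfloor\log_2(1/\varepsilon)\rfloor-7$. Then $L\ge2$, $\varepsilon\le\zeta$ and $t\le64\varepsilon$.

### C.2 Games from random sign matrices

The next construction forces the selector to pay the columns of a random matrix that have large sums. The payoffs then correlate with the rows, although each row has little effect on the game.

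**Lemma C.2.** Let $b\ge b_0:=4608$ and $k\ge1$ be integers with $(3L+1)64^bk\le n$. Then
$$\omega_1\Big(\varphi,\frac{409600\,\varepsilon}{bk}\Big)\ge\frac1{64\sqrt k}.$$

*Proof.* Put $m=64^bk$, $T=bk$ and $h=b\sqrt k/2$. For $X\in\{\pm1\}^{T\times m}$, let $Z_i(X)$ be the sum of column $i$, and let $G(X)=\{i:Z_i(X)\ge h/2\}$.

Call $X$ *regular* if at least $k$ columns have sum at least $h$, and every submatrix formed by $k$ columns has operator norm at most $10\sqrt T$.

**A uniform matrix is regular with probability at least $1/2$.** By the Paley–Zygmund inequality and symmetry, a sum of $k$ random signs is at least $\sqrt k/2$ with probability at least $3/32$. Splitting a column into $b$ blocks gives $\Pr[Z_i\ge h]\ge(3/32)^b$. The number of such columns is binomial with mean at least $6^bk$. By Chebyshev's inequality, it is below $k$ with probability at most $1/4$.

There are at most $(e\,64^b)^k\le e^{6T}$ sets of $k$ columns. For each set, take $1/4$-nets of the two unit spheres, giving at most $9^{T+k}\le9^{2T}$ pairs of vectors. The operator norm is at most twice the largest value of the bilinear form on these pairs. Each value exceeds $5\sqrt T$ with probability at most $e^{-25T/2}$. The total failure probability is at most $e^{-2T}<1/4$.

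**The base games.** Let $d(X,X')$ count the rows in which two matrices differ. Set $u_X([m])=1$, and otherwise put
$$u_X(J)=\max\Big(\{0\}\cup\big\{1-6400\,d(X,X')/T:\ X'\text{ regular},\ G(X')\subseteq J\big\}\Big).$$
This is a base game, because $G(X')$ is nonempty for regular $X'$. Changing one row of $X$ changes $u_X$ by at most $6400/T$.

Suppose $X$ is regular. Then $u_X(G(X))=1$. Let $H$ be a set of $k$ columns with sums at least $h$. For any regular $X'$, the operator-norm bounds give
$$\sum_{i\in H}\big(Z_i(X)-Z_i(X')\big)^2\le400\,T\,d(X,X').$$
Every $i\in H\setminus G(X')$ contributes at least $h^2/4$. Hence $|H\setminus G(X')|/k\le6400\,d(X,X')/T$. The uniform vector on $H$ is therefore a core point of $u_X$.

**Correlation with the rows.** Let $Y(X)=4\varphi(v^{u_X})|_{A_L}$. We always have $\|Y(X)\|_1\le36$. For regular $X$, Lemma C.1 shows that its coordinates in $G(X)$ sum to at least $7/8$. Define
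$$P_i(X)=|Y_i(X)|\,\min\big\{1,(2Z_i(X)/h)_+\big\}.$$
Then $\langle P,Z\rangle$ is always nonnegative, and it is at least $7h/16$ for regular $X$. Thus $\mathbb E\langle P,Z\rangle\ge h/8$.

Let $\omega$ be the sensitivity in the statement. Write $X_j$ for row $j$, and $X^{(j)}$ for the matrix with that row negated. The amplified games for $X$ and $X^{(j)}$ differ by at most $64\varepsilon\cdot6400/T$, and each column sum changes by $2$. Therefore
$$\|P(X)-P(X^{(j)})\|_1\le4\omega+144/h.$$
Negating a row preserves the uniform distribution, so
$$\frac h8\le\sum_{j=1}^T\mathbb E\langle P(X),X_j\rangle=\frac12\sum_{j=1}^T\mathbb E\big\langle P(X)-P(X^{(j)}),X_j\big\rangle\le\frac T2\Big(4\omega+\frac{144}h\Big).$$
Rearranging gives
$$4\omega\ge\frac1{8\sqrt k}-\frac{288}{b\sqrt k}\ge\frac1{16\sqrt k}.\qquad∎$$

### C.3 Proof of Theorem 4.1

**Individual payoffs (statement 1).** The upper bound follows from Theorem 5.2. We have $n\ge6L+2$, so (11) gives $\omega_\infty(\varphi,64\varepsilon)\ge5/32$. By (10), $\omega_p(\varphi,\delta)\ge c\tau$ for every $p\ge1$.

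**Total error (statement 2).** The upper bound follows from Theorem 6.2. Put $m=\lfloor n/(3L+1)\rfloor\ge n'/6$ and $M_0=64^{b_0}$. It suffices to prove the lower bound with $m$ in place of $n'$. Lemma C.2 and (10) give
$$\omega_1(\varphi,\delta)\ge c\min\{k^{-1/2},\,b\sqrt k\,\tau\}\qquad\text{whenever }b\ge b_0,\ 64^bk\le m. \tag{12}$$
Note that $\sqrt{\tau\log(1+m\tau)}\le\sqrt m\,\tau$. There are three cases.

- If $m<M_0$, the bound $\omega_1(\varphi,\delta)\ge c\tau$ suffices.
- If $m\ge M_0$ and $m\tau\le2M_0$, take $b=b_0$ and $k=\lfloor m/M_0\rfloor$. Then $k\tau\le2$, and (12) gives $c\sqrt m\,\tau$.
- If $m\tau>2M_0$, take $b=\lfloor\log_{64}(m\tau/2)\rfloor$ and $k=\lceil1/(b\tau)\rceil\le2/\tau$. Then $b\ge b_0$, $64^bk\le m$ and $bk\tau\ge1$. So (12) gives $c\min\{1,\sqrt{b\tau}\}$, and $b\ge c\log(1+m\tau)$. ∎

## D Queries and sampling

*Proof of Proposition 6.3.* For a zero-sum vector $a$, define $v_a(S)=\min\{-\delta,a(S)\}$ on $\mathcal S$, with $v_a(N)=0$. Pair the players, and independently give each pair the entries $(1/n,-1/n)$ in a uniformly random order. Then $\|a\|_1=1$. For every fixed $S$, Hoeffding's inequality gives
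$$\Pr[v_a(S)\ne v_0(S)]\le\exp(-n\delta^2)=1/(20Q).$$

Since $v_a\le v_0$, a query has the same answer in both games whenever they agree on the coalition queried or returned under $v_0$. Runs on the two games with the same random bits therefore differ with probability at most $1/20$, averaged over $a$.

Call $a$ good if its conditional probability of a difference is at most $1/4$. By Markov's inequality, at least $4/5$ of the vectors are good. For a good $a$, the two runs agree and both succeed with positive probability. Hence $\|\varphi(v_a)-\varphi(v_0)\|_1\le1/5$.

Choose $a$ so that both $a$ and $-a$ are good. Covariance gives
$$\|\varphi(a+v_{-a})-\varphi(v_a)\|_1\ge\|a\|_1-2/5=3/5.$$
On $\mathcal S$, these games have values $\min\{a(S)-\delta,0\}$ and $\min\{-\delta,a(S)\}$. They lie in $\mathcal G_n$ and differ by at most $\delta$. ∎

*Proof of Proposition 7.1.* Let $y^\circ$ and $\hat y$ be the population and empirical minimizers.

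**Excess guarantee (statement 1).** Comparison with a least-core point gives $f^\circ(y^\circ)\le\varepsilon^*+8\kappa=\varepsilon^*+\varepsilon/2$. All excesses on $\mathcal K$ are at least $-6$, and $\varepsilon^*+\varepsilon\le3$.

If statement 1 failed, a batch would contain an excess above $\varepsilon^*+\varepsilon$ with probability at least $1-\exp(-qk)\ge1-\varepsilon/20$. This would give $f^\circ(y^\circ)\ge\varepsilon^*+\varepsilon-9\varepsilon/20$, a contradiction.

**Payoff error (statement 2).** The function $f^\circ$ is a finite mixture of batch maxima. By optimality and the subdifferential sum rule, we can fix for each possible batch a subgradient $\gamma\in[-1,0]^n$ at $y^\circ$ such that
$$\langle\mathbb E\gamma+\kappa\nabla\Psi(y^\circ),\,y-y^\circ\rangle\ge0\qquad(y\in\mathcal K).$$
Let $\hat\gamma$ be the average of these subgradients over the sampled batches. Optimality of $\hat y$ and the subgradient inequality give
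$$\langle\hat\gamma+\kappa\nabla\Psi(\hat y),\,y^\circ-\hat y\rangle\ge0.$$
Adding the two inequalities, with $y=\hat y$ in the first,
$$\kappa\Gamma(\hat y,y^\circ)\le\|\hat\gamma-\mathbb E\gamma\|_\infty\,\|\hat y-y^\circ\|_1.$$

With $\tau=1$ and $r=0$, (9) gives $\sum_iw(|y_i|)\le36\Lambda$ on $\mathcal K$. By (4) and Cauchy–Schwarz, $\Gamma(\hat y,y^\circ)\ge\|\hat y-y^\circ\|_1^2/(72\Lambda)$. Therefore
$$\|\hat y-y^\circ\|_1\le\frac{72\Lambda}\kappa\,\|\hat\gamma-\mathbb E\gamma\|_\infty.$$
Here $\Lambda\le C\log n$. Hoeffding's inequality and a union bound over the $n$ coordinates finish the proof. ∎
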